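# ON THE LIMITS OF THE LARGEST EIGENVALUE OF A SAMPLE COVARIANCE MATRIX WITH K-WISE INDEPENDENT ENTRIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the entries of a $p\times n$ matrix $W$ have a common distribution $F$ with mean zero, variance one and finite fourth moment. Suppose only that any $K$ of the entries are independent. Let $p/n\to y\in(0,\infty)$ and $K/\log n\to c\in(0,\infty)$. It is shown that, for every such $F$, the possible constant limits in probability of the largest eigenvalue of $WW'/n$ are exactly the points of
$$\big[(1+\sqrt y)^2,\ 1+y+2\sqrt y\cosh(2/c)\big].$$
Consequently, $K$-wise independence guarantees the classical limit $(1+\sqrt y)^2$ if and only if $K/\log n\to\infty$.

**Keywords:** Largest eigenvalue, sample covariance matrix, limited independence, cumulants, outliers.

## 1. INTRODUCTION

The largest eigenvalue of a sample covariance matrix is a standard statistic for detecting a signal, and its null behaviour is usually derived from independence. Let $W$ be $p\times n$ with iid entries of mean zero and variance one, and let $p/n\to y$. Geman (1980) obtained the almost sure limit $(1+\sqrt y)^2$ for the largest eigenvalue of $WW'/n$ under a growth condition on all moments. Yin, Bai and Krishnaiah (1984) needed only the fourth moment, and Bai, Silverstein and Yin (1988) showed that this cannot be weakened. Yin, Bai and Krishnaiah estimate $E\operatorname{tr}(WW'/n)^k$, where $k/\log n\to\infty$ by their condition (7). This estimate uses the independence of only $2k$ entries at a time. We ask whether condition (7) belongs to the method or to the theorem. If any $K$ entries are independent, how far can the largest eigenvalue move?

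Earlier work gives sufficient conditions. Lovett and Sodin (2008) and Alon and Nussboim (2008) applied the trace method to sign matrices and graphs with limited independence. For $K\sim c\log n$, that method gives the upper bound $e^{2/c}(1+\sqrt y)^2$. Soloveychik and Tarokh (2017) obtained the classical limit, with a rate, for sign matrices with $K$ a power of $n$. Chafaï and Tikhomirov (2018) allowed dependence within independent columns. In the opposite direction, Buhai, Hsieh, Jain and Kothari (2025) found two matrix laws that are close on low-degree polynomials but are separated by the top eigenvalue. Neither of their laws has independent entries. To our knowledge, it has not been decided for any entry distribution whether $K=c\log n$ suffices when $c$ is a large constant.

We show that no constant suffices. For every standardized entry distribution with finite fourth moment, the worst limit in probability is exactly $1+y+2\sqrt y\cosh(2/c)$. The upper bound is a short application of Chebyshev polynomials, in the manner of Bai and Yin (1993) and Sodin (2007). The main work is the matching construction. We plant a rank-one signal, which correlates the entries along every cycle. We then cancel the correlations among any $K$ entries by resampling a vanishing fraction of the matrix with a suitable bias. The bias solves a nonlinear system indexed by graphs, and a connectivity inequality (Lemma 3.2) makes this system solvable up to the threshold given by the upper bound.

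## 2. PRELIMINARIES

Throughout, $F$ has mean zero, variance one and finite fourth moment, $p/n\to y\in(0,\infty)$, and $N=\min(p,n)$. Logarithms are natural. We write $\lambda_{\max}(W)$ for the largest eigenvalue of $WW'/n$. We call $W=(w_e)$, $e=(i,j)$, a *$(K,F)$-matrix* if every entry has distribution $F$ and any $K$ entries are independent.

**Lemma 2.1 (Truncation Lemma).** There are $\tau_n\to0$ with the following properties. Let the entries of $W$ have distribution $F$. Obtain $\hat W$ by replacing each $w_e$ by $w_eI[|w_e|<\tau_n\sqrt n]$ and standardizing. Put $A=\hat W\hat W'/n$ if $y\le1$, and $A=\hat W'\hat W/n$ if $y>1$.

(a) With probability tending to one, $\lambda_{\max}(\hat W)^{1/2}=(1+o(1))\lambda_{\max}(W)^{1/2}+o(1)$.

(b) Suppose the entries are independent. Then $E\lambda_{\max}(\hat W)^k\le C^k$ for some $k=k_n$ with $k_n/\log n\to\infty$. Moreover, for all $\zeta,\ell>0$, the probability that $A$ has an eigenvalue outside
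$$I_\zeta=[(1-\sqrt y)^2-\zeta,\ (1+\sqrt y)^2+\zeta]$$
is $O(n^{-\ell})$.

*Proof.* Let $w$ have distribution $F$. Let $\tau_n\to0$ so slowly that $\tau_n\log n\to\infty$ and $\tau_n^{-4}Ew^4I[|w|\ge\tau_n\sqrt n]\to0$. By the union bound, with probability tending to one no entry is truncated. The matrix of means has norm at most $\sqrt{pn}\,Ew^4/(\tau_n\sqrt n)^3=o(\sqrt n)$, and the variance tends to one. This gives (a).

The moment bound and the upper edge in (b) come from the proof of the main theorem of Yin, Bai and Krishnaiah. The lower edge is trivial for $y=1$. Otherwise it is the estimate of Bai and Yin (1993), in the form (1.9b) of Bai and Silverstein (2004), applied to $\hat W$ or its transpose. ∎

**Remark 1.** If the corners of one infinite array are $K$-wise independent with $K\to\infty$, the whole array is independent. We therefore take a separate matrix for each $n$ and study convergence in probability.

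Partition the line into $L\ge2$ Borel *cells* of positive $F$-measure, and write
$$E(w\mid\text{cell of }w)=\rho\,\phi_1(w),\qquad E\phi_1^2=1,\quad \rho>0 .$$
By refining the partition, $\rho$ can be made arbitrarily close to one. Complete $1,\phi_1$ to an orthonormal basis $1,\phi_1,\dots,\phi_{L-1}$ of the functions that are constant on cells. Put $B=\max_b\sup|\phi_b|$. Note that $Ew\phi_b(w)=\rho I[b=1]$.

Regard the position $e=(i,j)$ as an edge joining row $i$ to column $j$. A *graph* $S$ is a nonempty set of at most $K$ edges, each with a colour $b(e)\in\{1,\dots,L-1\}$. Its vertex set $V(S)$ consists of the ends of these edges. Put
$$\phi_S(W)=\prod_{e\in S}\phi_{b(e)}(w_e),\qquad\phi_\emptyset=1 .$$
Call $W$ *cellular* if, given the cells of all its entries, the entries are independent and each has law $F$ conditioned on its cell. A cellular matrix is a $(K,F)$-matrix if and only if $E\phi_S(W)=0$ for all graphs $S$.

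The next lemma and its proof are those of O'Donnell and Zhao (2018), written for a finite alphabet.

**Lemma 2.2 (Correction Lemma).** There is $D\ge1$, depending only on $F$ and the partition, such that the following holds. If $W$ is cellular and $\sum_S(E\phi_S(W))^2\le\beta^2$ with $\beta>0$, then the law of $W$ is within total variation distance $2D^K\beta$ of the law of a $(K,F)$-matrix.

*Proof.* Let $f=\sum_Sf_S\phi_S$, and take norms under independent entries. Hypercontractivity (O'Donnell 2014, Theorem 10.21) gives $\|f\|_4\le D^{K/2}\|f\|_2$. By Hölder's inequality, $\|f\|_2\le D^K\|f\|_1$. Since $f$ has mean zero,
$$\max f\ge\|f\|_1/2\ge\|f\|_2/(2D^K).$$
Put $\alpha=2D^K\beta$. By the Cauchy–Schwarz inequality, $-Ef(W)/\alpha\le\max f$ for every $f$. The separation theorem now gives a cellular matrix $W^*$ with $E\phi_S(W^*)=-E\phi_S(W)/\alpha$ for all $S$. Mix the laws of $W$ and $W^*$ in the ratio $1:\alpha$. ∎

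We shall use the joint cumulant
$$\kappa(Y_1,\dots,Y_m)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{P\in\mathcal P}E\prod_{i\in P}Y_i, \tag{2.1}$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,m\}$. It is multilinear and additive over independent vectors. It vanishes if its arguments split into two independent nonempty families.

**Lemma 2.3.** Let $M_{e,b}$ be bounded random variables, and let $\kappa(S)$ be the joint cumulant of $M_{e,b(e)}$, $e\in S$. If $\sum_S\kappa(S)^2\le\beta^2$ and $2^{K/2}\beta\le1/2$, then
$$\sum_S\Big(E\prod_{e\in S}M_{e,b(e)}\Big)^2\le4\beta^2 .$$

*Proof.* The moment is the sum, over partitions of $S$, of the product of the cumulants of the parts. There are at most $r^K$ partitions into $r$ parts. By the Cauchy–Schwarz inequality, their contribution has $\ell^2$ norm, as a function of $S$, at most $r^{K/2}\beta^r\le\beta(2^{K/2}\beta)^{r-1}$. Sum over $r$. ∎

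## 3. SOME RESULTS ON COLOURED GRAPHS

In this section, constants $C$ depend only on $L$. Put $n_v=p$ for a row $v$ and $n_v=n$ for a column $v$. Call a vertex *plain* in $H$ if it meets exactly two edges of $H$ and both have colour 1. We attach three numbers to a graph $H$.

- The *scale* is $\omega(H)=\prod_{v\in V(H)}n_v^{1/2}$.
- The *complexity* $\chi(H)$ is the number of components plus the sum of the degrees of the vertices that are not plain. Thus $1\le\chi(H)\le3K$, and a cycle of colour 1 has complexity one.
- The *connectivity* $\nu(H)\in\{0,1,2\}$ is the least number of vertices common to the two parts of a splitting of the edges into two nonempty sets, capped at 2. For a single edge, $\nu=2$.

Two graphs have the same *type* if they differ by permutations of the rows and of the columns. At most $\omega(H)^2$ graphs have the type of $H$. Counting by vertices and separators in this way is familiar from the graph matrices of Ahn, Medarametla and Potechin (2016). Here we must also avoid losing any factor exponential in the length of a cycle.

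**Lemma 3.1.** A graph of complexity $j$ is an edge-disjoint union of at most $j$ paths, possibly closed, whose inner vertices are plain. There are at most $(CK)^{Cj}$ types of complexity $j$.

*Proof.* Distinguish the vertices that are not plain, and one vertex in each component that has only plain vertices. There are at most $j$ distinguished vertices, and their degrees sum to at most $2j$. Cutting at them gives the paths. To specify the type, say which distinguished vertices are rows. Then give the ends and the length of each path, and its colour if it is a single edge. ∎

A list $(S;H_1,\dots,H_q)$ of graphs is a *double cover* if

1. every edge that occurs lies in at least two members of the list;
2. an edge lying in exactly two members has the same colour in both.

Let $m(v)$ be the number of members containing $v$. The *overlap* is
$$t=\sum_v(m(v)-2)\ge0,$$
where $v$ runs over the vertices that occur. The cover is *linked* if every $H_i$ shares an edge with $S$, and the $H_i$ cannot be divided into two nonempty groups with no edge in common.

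**Lemma 3.2.** For a linked double cover,
$$\sum_{i=1}^q\nu(H_i)\le t+\nu(S).$$

*Proof.* We ignore colours and use only property 1. If $q=1$, then $H_1=S$ and there is nothing to prove.

Let $q=2$. Let $T$ be the set of vertices in all three members, so that $|T|=t$. For $S'\subseteq S$, let $Z$ be the set of vertices common to $S'$ and $S\setminus S'$. We claim that if $H_1$ shares an edge with $S'$, then
$$\nu(H_1)\le\big|(T\cap V(S'))\cup(Z\cap V(H_1))\big|. \tag{3.1}$$
If $H_1\subseteq S'$, an edge common to $H_1$ and $H_2$ puts two vertices in $T\cap V(S')$, and (3.1) holds. Otherwise split $H_1$ into $H_1\cap S'$ and $H_1\setminus S'$. A vertex common to these parts meets an edge of $H_1\setminus S'$. That edge lies in $S\setminus S'$ or in $H_2$, so the vertex lies in $Z$ or in $T$. This proves (3.1), and the same bound holds for $H_2$.

Taking $S'=S$ gives $\nu(H_1)\le t$, which settles the case $\nu(S)=2$. Otherwise split $S=S'\cup S''$ with $|Z|=\nu(S)$. Each of $S',S''$ shares an edge with $H_1$ or $H_2$, and each of $H_1,H_2$ shares an edge with $S'$ or $S''$. After renaming, $H_1$ shares an edge with $S'$ and $H_2$ with $S''$. Add the two bounds (3.1). A vertex of $T\cap Z$ is counted twice, and any other vertex of $T\cup Z$ at most once. The sum is therefore at most $t+|Z|$.

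Let $q\ge3$, and number the graphs so that $H_1$ and $H_2$ share an edge. Let $H$ be the set of edges of $H_1\cup H_2$ that lie in one of $S,H_3,\dots,H_q$. The size restriction on graphs plays no role in this lemma, so we may use $H$ as a member. Both $(H;H_1,H_2)$ and $(S;H,H_3,\dots,H_q)$ have property 1 and are linked. Let their overlaps be $t'$ and $t''$.

A vertex of $H$ contributes exactly $m(v)-2$ to $t'+t''$. Any other vertex lies in both or neither of $H_1,H_2$. It contributes nothing to $t'$ and at most $m(v)-2$ to $t''$. Hence $t'+t''\le t$. Adding the inequalities for the two smaller covers completes the induction. ∎

Two double covers with the same $S$ belong to the same *class* if they differ by permutations of the rows and of the columns that fix $V(S)$ pointwise.

**Lemma 3.3.** Consider a double cover, and put $X=\sum_i\chi(H_i)$.

(a) $\chi(S)\le X+7t$.

(b) Let $J$ count the pairs consisting of a member and one of its edges, where the edge lies in at least three members. Then $J\le2X+12t$.

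(c) Given $S,q,t$ and $\chi_0$, the covers with all $\chi(H_i)\le\chi_0$ form at most $(CqK)^{C(\chi_0q+t)}$ classes.

(d) The number of covers in the class of $(S;H_1,\dots,H_q)$ is at most $N^{-t/2}\,\omega(S)^{-1}\prod_i\omega(H_i)$.

*Proof.* If $m(v)=2$, the two members containing $v$ have the same coloured edges at $v$. If $m(v)\ge3$, then $m(v)\le3(m(v)-2)$. Consequently
$$\sum_{m(v)\ge3}\deg_Sv\le\sum_{m(v)\ge3}\sum_i\deg_{H_i}v\le X'+6t, \tag{3.2}$$
where $X'$ is the contribution of the degrees of these vertices to $X$. At most $t$ components of $S$ contain a vertex with $m(v)\ge3$. Every other component of $S$ is a component of some $H_i$. This proves (a). Both ends of an edge counted in (b) have $m(v)\ge3$, so (b) also follows from (3.2).

For (c), first choose the types of the $H_i$, in at most $(CK)^{C\chi_0q}$ ways. Identify each $H_i$ with a fixed model of its type whose vertices are numbered, and number the vertices of $S$. A vertex $v$ now has $m(v)$ *names* of the form (member, number). The class is determined by the types and by the grouping of names into vertices.

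Mark every vertex that has $m(v)\ge3$ or is not plain in some $H_i$. Also mark one vertex in each component of each $H_i$. There are at most $X+t$ marked vertices. They have at most $2X+3t$ names and meet at most $5X+6t$ edges. Record the marked vertices and their neighbours, each with all its names. This record has length $O(X+t)$, so there are at most $(CqK)^{C(X+t)}$ records.

An unmarked vertex lies in exactly two members and has the same two neighbours in both. If we know its names and those of one neighbour, we can read off the names of the other neighbour in these two members. If that neighbour is unmarked, it has no further names. Every unmarked vertex is reached in this way along a path from a marked vertex. Thus the record determines the grouping, which proves (c).

Finally, a class has at most $\prod_{v\notin V(S)}n_v$ elements. Multiplying by $\omega(S)/\prod_i\omega(H_i)$ gives $\prod_vn_v^{1-m(v)/2}\le N^{-t/2}$. This proves (d). ∎

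Attach independent symmetric signs $\sigma_v$ to the rows and columns, and put $\sigma_e=\sigma_v\sigma_{v'}$ for the edge $e=vv'$. Let $\gamma(S)$ be the joint cumulant of the variables $\sigma_eI[b(e)=1]$, $e\in S$.

**Lemma 3.4.** If $\gamma(S)\ne0$, then $\nu(S)=2$ and
$$\omega(S)(pn)^{-|S|/4}|\gamma(S)|\le(3K)^{2\chi(S)}N^{-(\chi(S)-1)/8}.$$

*Proof.* All colours must equal 1. All degrees must be even, as one sees by changing the sign of one $\sigma_v$.

Suppose $S$ splits into two parts with at most one common vertex. Given the sign at that vertex, the two families of edge variables are independent, and their laws do not depend on that sign. The families are therefore independent, and $\gamma(S)=0$. Hence $\nu(S)=2$.

In a nonzero term of (2.1), every block has even degrees, so each path of Lemma 3.1 lies in a single block. It follows that $|\gamma(S)|\le\chi(S)^{2\chi(S)}\le(3K)^{2\chi(S)}$.

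Put $d=\sum_v(\deg_Sv-2)$. Vertices that are not plain have degree at least four, so $\chi(S)\le1+2d$. It remains to note that
$$\omega(S)(pn)^{-|S|/4}=\prod_vn_v^{1/2-\deg_S(v)/4}\le N^{-d/4}.\qquad∎$$

## 4. LIMITS OF THE LARGEST EIGENVALUE

For $0<c\le\infty$, put
$$\Lambda(c)=1+y+2\sqrt y\cosh(2/c),$$
so that $\Lambda(\infty)=(1+\sqrt y)^2$.

**Theorem 4.1.** Let $F$ have mean zero, variance one and finite fourth moment. Let $p/n\to y\in(0,\infty)$ and $K/\log n\to c\in(0,\infty]$.

(i) For every sequence of $(K,F)$-matrices $W_n$ and every $\zeta>0$,
$$P\big((1+\sqrt y)^2-\zeta\le\lambda_{\max}(W_n)\le\Lambda(c)+\zeta\big)\to1.$$

(ii) For every $x\in[(1+\sqrt y)^2,\Lambda(c)]$, there is a sequence of $(K,F)$-matrices with $\lambda_{\max}(W_n)\to x$ in probability.

*Proof of (i).* We may assume $c<\infty$, since $K$ can be decreased. By Lemma 2.1(a), it is enough to treat $\hat W$, whose entries are again $K$-wise independent.

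Let $T$ be the Chebyshev polynomial of degree $r=\lfloor K/4\rfloor$, composed with the increasing affine map of $I_\zeta$ onto $[-1,1]$. The polynomial $\operatorname{tr}T(A)^2$ has degree at most $K$ in the entries. Its mean is therefore the same as under independence.

We have $|T|\le1$ on $I_\zeta$ and $|T(\lambda)|\le(C(1+\lambda))^r$ for $\lambda\ge0$. Since $r=O(\log n)$, Lemma 2.1(b) with large $\ell$ and the Cauchy–Schwarz inequality give
$$E\operatorname{tr}T(A)^2\le Cn+Cn\,C^{r}n^{-\ell/2}=O(n).$$
An eigenvalue above $1+y+(2\sqrt y+\zeta)\cosh u$ forces $\operatorname{tr}T(A)^2\ge e^{2ru}/4$. This has probability $O(ne^{-2ru})$, which tends to zero for $u>2/c$. The upper bound follows.

For fixed $j$ and $K\ge4j$, the first two moments of the normalized trace of $A^j$ are the same as under independence. By the Marchenko–Pastur theorem and Lemma 2.1(b), this trace converges in $L^2$ to the $j$-th moment of the limiting spectral law. The $j$-th root of that moment tends to $(1+\sqrt y)^2$ as $j\to\infty$. This gives the lower bound.

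*Proof of (ii).* Independent entries give $x=(1+\sqrt y)^2$. Any other admissible $x$ equals $\Lambda(c')$ for a finite $c'\ge c$, and we may increase $K$ so that $K/\log n\to c'$. It therefore suffices to treat $x=\Lambda(c)$ with $c<\infty$. By (i) and a diagonal argument, it is enough to construct, for each $x<\Lambda(c)$, a sequence of $(K,F)$-matrices with $P(\lambda_{\max}>x)\to1$.

Choose $\theta\in(1,e^{2/c})$ and a partition into cells such that $\rho^2\theta>1$ and
$$x_*:=1+y+\sqrt y\Big(\rho^2\theta+\frac1{\rho^2\theta}\Big)>x.$$
Since $\theta<e^{2/c}$, there is $\varepsilon\in(0,1/4)$ such that, for large $n$,
$$\theta^{K/2}\le N^{1-4\varepsilon}. \tag{4.1}$$
Put
$$\delta=\varepsilon/28,\qquad\eta=N^{-\varepsilon/2},\qquad\mu=\theta^{1/2}(pn)^{-1/4}.$$
Fix an integer $\chi_0$ so large that $\beta:=N^{1-\delta\chi_0/2}$ satisfies $(2D)^K\beta\to0$. This is possible because $K=O(\log n)$. All estimates below hold for large $n$.

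**Step 1. Cancellation of the cumulants.** Let $W^0=(w_e^0)$ have iid entries with distribution $F$, independent of the signs $\sigma_v$. Let $a$ be a real function on graphs that vanishes when $\chi>\chi_0$. Define
$$\Delta_{e,b}=\sum_Ha(H)\,\phi_{H\setminus e}(W^0),$$
where $H$ runs over the graphs that contain $e$ with colour $b$. Put
$$M_{e,b}=(1-\eta)\phi_b(w^0_e)+\Delta_{e,b}+\mu\sigma_eI[b=1]. \tag{4.2}$$
We choose $a$ to make the cumulants $\kappa(S)$ of these variables small. Functions on graphs will be measured by
$$\|a\|=\max_S\frac{|a(S)|}{h(S)},\qquad h(S)=\omega(S)^{-1}N^{(1-\varepsilon)\nu(S)/2-\delta\chi(S)}.$$

The last term of (4.2) is independent of the others and contributes $g(S)=\mu^{|S|}\gamma(S)$ to $\kappa(S)$. By Lemma 3.4 and (4.1),
$$\|g\|\le N^{-3\varepsilon}\max_{j\ge1}\,(9K^2N^\delta)^jN^{-(j-1)/8}\le N^{-2\varepsilon}. \tag{4.3}$$

Expand the remaining cumulant according to the number $q$ of arguments in which $\Delta$ is chosen. The term $q=0$ vanishes. For $q=1$, only the partition with one block survives in (2.1), and orthonormality forces $H=S$. Thus
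$$\kappa(S)=g(S)+|S|(1-\eta)^{|S|-1}a(S)+\sum_{q\ge2}Q_q(a,\dots,a)(S). \tag{4.4}$$
Here $Q_q$ is $q$-linear. Its value at $(a_1,\dots,a_q)$ and $S$ is the sum of the terms
$$(1-\eta)^{|S|-q}\prod_{i}a_i(H_i)\cdot\kappa\Big(\phi_{H_1\setminus e_1},\dots,\phi_{H_q\setminus e_q},\ \big(\phi_{b(e)}(w^0_e)\big)_{e\in S\setminus\{e_1,\dots,e_q\}}\Big). \tag{4.5}$$
The sum runs over edges $e_1<\dots<e_q$ of $S$, in some fixed order, and over graphs $H_i$ that contain $e_i$ with its colour in $S$.

If the cumulant in (4.5) is nonzero, then $(S;H_1,\dots,H_q)$ is a linked double cover. Indeed, each $e_i$ lies in $S$ and in $H_i$ with the same colour. Any other edge that lies in only one member, or in exactly two with different colours, makes every term of (2.1) vanish. If the $H_i$ form two groups with no common edge, the arguments split into two independent families.

We next bound this cumulant. In a nonzero term of (2.1), every block contains one of the first $q$ arguments. These $q$ arguments can be partitioned in at most $q^q$ ways, and the coefficient is at most $q^q$ in absolute value. Each remaining argument must join an $H_i$ that contains its edge, which leaves at most $2^J$ choices in all. The product of expectations is at most $B^J$ in absolute value, because edges in exactly two members contribute at most one. So the cumulant is at most $q^{2q}(2B)^J$ in absolute value.

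By Lemma 3.3(d), Lemma 3.2 and Lemma 3.3(a), the sum of $\prod_ih(H_i)/h(S)$ over one class of linked covers is at most
$$N^{-t/2}\,N^{(1-\varepsilon)t/2}\,N^{7\delta t}=N^{-\varepsilon t/4}.$$
There are at most $K^q$ choices of the $e_i$, and $q\le K=O(\log n)$. Lemma 3.3(b) and (c) therefore give
$$\|Q_q(a_1,\dots,a_q)\|\le\sum_{t\ge0}(\log n)^{C(\chi_0q+t)}N^{-\varepsilon t/4}\prod_i\|a_i\|\le\Gamma^q\prod_i\|a_i\|, \tag{4.6}$$
where $\Gamma$ is a fixed power of $\log n$. The norm on the left runs over all graphs $S$, including those with $\chi(S)>\chi_0$.

By (4.4), the equations $\kappa(S)=0$ for $\chi(S)\le\chi_0$ read
$$a(S)=-\frac{g(S)+\sum_{q\ge2}Q_q(a,\dots,a)(S)}{|S|(1-\eta)^{|S|-1}}.$$
The denominator is at least $1/2$. By (4.3) and (4.6), the right side maps the ball $\|a\|\le N^{-\varepsilon}$ into itself, with Lipschitz constant $O(\Gamma^2N^{-\varepsilon})$. It has a fixed point $a$, which we use from now on.

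For $\chi(S)>\chi_0$, the same estimates give $|\kappa(S)|\le h(S)$. By Lemma 3.1,
$$\sum_S\kappa(S)^2\le\sum_{j>\chi_0}(CK)^{Cj}N^{2-2\delta j}\le\beta^2 .$$
Lemma 2.3 now yields
$$\sum_S\Big(E\prod_{e\in S}M_{e,b(e)}\Big)^2\le4\beta^2. \tag{4.7}$$

**Step 2. The size of $\Delta$.** Let $q$ be the least even integer not less than $\log^2n$. Let $S$ be the single edge $e$ with colour $b$. A nonzero term in the expansion of $E\Delta_{e,b}^q$ comes from a double cover $(S;H_1,\dots,H_q)$, and the expectation in that term is at most $B^J$ in absolute value.

Both ends of $e$ lie in every member, so $t\ge2q-2$. Also $\omega(H)|a(H)|\le N^{1-2\varepsilon}$ and $\omega(S)\ge N$. By Lemma 3.3,
$$E\Delta_{e,b}^q\le N^{-1}\sum_{t\ge2q-2}(\log n)^{C(\chi_0q+t)}N^{(1-2\varepsilon)q-t/2}\le N^{-3\varepsilon q/2}. \tag{4.8}$$
Let $\Omega$ be the event that $|\Delta_{e,b}|\le N^{-\varepsilon}$ for all $e$ and $b$. Markov's inequality gives
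$$P(\Omega^c)\le pnL\,N^{-\varepsilon q/2}\le\exp(-\varepsilon\log^3n/4).$$
Put $\tilde\Delta=\Delta I_\Omega$, and define $\tilde M$ by (4.2) with $\tilde\Delta$ in place of $\Delta$. Since $q\ge2K$, Hölder's inequality and (4.8) give
$$\Big|E\prod_{e\in S}\tilde M_{e,b(e)}-E\prod_{e\in S}M_{e,b(e)}\Big|\le2(B+2)^KP(\Omega^c)^{1/2}$$
for every graph $S$. There are at most $(pnL)^K=\exp(O(\log^2n))$ graphs. Hence (4.7) holds for $\tilde M$, with $9\beta^2$ on the right.

**Step 3. Construction of the matrix.** Given $W^0$ and the signs, choose the entries of $W$ independently as follows. With probability $1-\eta$, put $w_e=w^0_e$. Otherwise draw $w_e$ from the density
$$1+\eta^{-1}\sum_b\big(\tilde\Delta_{e,b}+\mu\sigma_eI[b=1]\big)\phi_b$$
with respect to $F$. This function has integral one. It lies in $[0,2]$ because $\tilde\Delta_{e,b}$ and $\mu$ are $o(\eta)$.

The density is constant on cells and depends on $W^0$ only through the cells of its entries, so $W$ is cellular. Moreover,
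$$E(\phi_b(w_e)\mid W^0,\sigma)=\tilde M_{e,b}.$$
By Step 2, $\sum_S(E\phi_S(W))^2\le9\beta^2$. By Lemma 2.2, the law of $W$ is within total variation distance $6D^K\beta=o(1)$ of the law of a $(K,F)$-matrix. It remains to show that $\lambda_{\max}(W)\ge x_*-o(1)$ in probability.

**Step 4. The outlying eigenvalue.** Taking conditional means, we can write
$$w_e=w_e^0+\rho\mu\sigma_e+R_e+U_e,\qquad R_e=-\eta w_e^0+\rho\tilde\Delta_{e,1}.$$
The matrix $R$ is a function of $W^0$, and $E\sum_eR_e^2=o(n^2)$. Given $W^0$ and the signs, the $U_e$ are independent and centered, with variances at most $2\eta(1+(w^0_e)^2)$.

We use the usual approximate eigenvector of a rank-one perturbation; see Benaych-Georges and Nadakuditi (2012). For a $p\times n$ matrix $Y$, put
$$[Y]=n^{-1/2}\begin{pmatrix}0&Y\\Y'&0\end{pmatrix}.$$
The largest eigenvalue of $[Y]$ is $\lambda_{\max}(Y)^{1/2}$. Let $f_1\in\mathbb R^{p+n}$ have coordinates $\sigma_v/\sqrt p$ on the rows and zero on the columns. Let $f_2$ have coordinates $\sigma_v/\sqrt n$ on the columns and zero on the rows. With $s^2=\rho^2\theta\sqrt y>\sqrt y$ and $s>0$, we have
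$$[(\rho\mu\sigma_e)]=(s+o(1))(f_1f_2'+f_2f_1'),\qquad x_*=\frac{(1+s^2)(y+s^2)}{s^2}.$$

Put $z=\sqrt{x_*}>1+\sqrt y$. By the theorem of Yin, Bai and Krishnaiah, we may work on an event, determined by $W^0$ and of probability tending to one, on which $\|[W^0]\|$ is bounded away from $z$ from below. On this event $G=(z-[W^0])^{-1}$ is bounded.

Given $W^0$, the forms $f_i'Gf_j$ have variance $O(1/n)$. Their conditional means are the normalized traces of the diagonal blocks of $G$ when $i=j$, and zero otherwise. The Marchenko–Pastur theorem gives, in probability,
$$f_1'Gf_1\to\alpha_1=\frac z{y+s^2},\qquad f_2'Gf_2\to\alpha_2=\frac z{1+s^2},\qquad f_1'Gf_2\to0 .$$
Note that $s^2\alpha_1\alpha_2=1$. Put $\xi=G(f_1+s\alpha_1f_2)$. Its norm is bounded above and away from zero. Also $f_1'\xi\to\alpha_1$ and $f_2'\xi\to1/s$. Therefore
$$\big\|\big(z-[W^0]-s(f_1f_2'+f_2f_1')\big)\xi\big\|\to0\quad\text{in probability}.$$

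The coordinates of $f_1+s\alpha_1f_2$ are centered, uncorrelated and independent of $W^0$, with variances $O(1/n)$. Hence
$$E\big(\|[R]\xi\|^2\mid W^0\big)\le Cn^{-2}\sum_eR_e^2\to0\quad\text{in probability}.$$
On our event, $\max_e(w^0_e)^2\le z^2n$. So, given $W^0$ and the signs, $\xi'[U]\xi$ has mean zero and variance $O(\eta)$.

Combining these facts gives $\xi'[W]\xi/\|\xi\|^2\to z$ in probability. Thus $P(\lambda_{\max}(W)>x)\to1$, and by Step 3 the same holds for a sequence of $(K,F)$-matrices. ∎

**Corollary 4.2.** Let $F$ and $y$ be as in Theorem 4.1, and let $K=K(n)$ be any sequence of positive integers. The limit $\lambda_{\max}(W_n)\to(1+\sqrt y)^2$ holds in probability for all sequences of $(K,F)$-matrices if and only if $K/\log n\to\infty$.

*Proof.* Sufficiency is Theorem 4.1(i). If $K/\log n$ does not tend to infinity, there is a finite $c$ with $K\le c\log n$ for infinitely many $n$. For these $n$, use the $\lceil c\log n\rceil$-wise independent matrices of Theorem 4.1(ii) with limit $\Lambda(c)>(1+\sqrt y)^2$. For the other $n$, use independent entries. ∎

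**Remark 2.** Theorem 4.1 includes random signs and normal entries. For example, let $p=n$. There are matrices of symmetric signs, any $\lceil c\log n\rceil$ of which are exactly independent, whose norm divided by $\sqrt n$ tends to $2\cosh(1/c)$ in probability. No larger limit is possible.
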